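\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathcal P}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\mc}[1]{\mathcal #1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal one-step contraction in Harris-type distances\\
for random walk Metropolis on a standard Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast random walk Metropolis, with a standard Gaussian target on
$\R^p$ and step size $\ell/\sqrt p$ for fixed $\ell$, can contract in one step in a
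distance that is a nondecreasing function of $|x-y|$, $V(x)$ and $V(y)$ for some
function $V$. The best rate is $\exp(-\Theta(p^{1/3}))$, except at one value
$\ell_0\approx1.224$, where a polynomial rate is attainable. For $\ell\ne\ell_0$,
error bounds for approximate kernels that divide by such a rate therefore carry a
stretched exponential factor, however the distance and Lyapunov function are tuned.
\end{abstract}

When a Markov kernel $\P$ is too expensive to run, one runs a nearby kernel
$\P_\epsilon$ and needs to know how far the invariant measure moves. Johndrow and
Mattingly \cite{JM} proceed in two stages. First they tune a distance, usually
weighted by a Lyapunov function $V$, until $\P$ contracts it by a factor
$\bar\alpha<1$ in a single step. The triangle inequality then turns a one-step error
$\epsilon$ into a bias bound proportional to $\epsilon/(1-\bar\alpha)$. They recommend
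the Wasserstein form of this method for high-dimensional problems. We ask how good
the best possible tuning is.

We answer this for the simplest instance of their Metropolis example, in which the
target is standard Gaussian and the step size has the usual scaling $\ell/\sqrt p$.
We optimize over all distances $\Psi(|x-y|,V(x),V(y))$, with $V$ arbitrary and $\Psi$
nondecreasing in each argument. We call these distances of \emph{Harris type}. They
include every specific distance used in \cite{JM}, and the Euclidean versions of those
in \cite{HM,HMS,EGZ,EM}.

Let $\ell$ differ from one exceptional value $\ell_0\approx 1.224$. This covers the
optimal scaling $\ell\approx2.38$ of \cite{RGG}. We show that the distances of
\cite{JM} give $1/(1-\bar\alpha)\ge e^{cp}$ for every Lyapunov function. A new metric of
Harris type improves this to $\exp(Cp^{1/3})$, and no distance of Harris type does
better than $\exp(cp^{1/3})$. At $\ell_0$, where the acceptance rate is about $54\%$, a
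polynomial factor is attainable.

The loss comes from the form of the distance. The chain has an $L^2$ spectral gap of
order $1/p$ \cite{ALPW}, and its actual sensitivity to perturbations in a weighted total
variation metric is polynomial. One-step couplings are not at fault either: we show
that a polynomial rate returns for every $\ell$ once $\Psi$ may be non-monotone.

The exponent has a simple heuristic explanation. Two chains whose radii differ by $h$
have acceptance probabilities that differ by order $h/\sqrt p$, unless $\ell=\ell_0$.
With at least that probability one chain jumps a distance of order one while the other
stays put. A monotone $\Psi$ cannot reward the two radii for being close to each other,
only for lying in a fixed shell. A chain leaves a shell of width $h$ at rate
$1/(ph^2)$. The two rates balance at $h=p^{-1/6}$, and over the $p$ steps needed for
relaxation they add up to $p^{1/3}$. The main work is to show that no other choice of
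$V$, radial or not, does better.

The closest earlier work is that of Qin and Hobert \cite{QHlim}. They show that
one-step drift and minorization conditions give very poor rates in high dimension,
whatever the drift function, for a Gaussian autoregression and a Metropolis-adjusted
Langevin chain. Wasserstein distances have been the standard remedy \cite{HSV,EM,QHwas}.
We know of no earlier result that limits this remedy over all distances of Harris type,
or finds the order of the optimum. The lower bounds in \cite{BJ,HSV} concern the true
rate of convergence. The examples in \cite{RSQ,LLS} address whether the factor
$1/(1-\bar\alpha)$ is needed for a given rate, rather than which rates can be had.
Papp and Sherlock \cite{PS} identified mismatched acceptances as the main difficulty in
coupling this chain, and gave couplings that contract on the scale $|x-y|^2\asymp p$. Our
obstruction comes from the mismatch that no coupling can remove, on the scale
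$|x-y|^2\asymp p^{1/3}$. Our metric follows Eberle and Majka \cite{EM} in combining a
jump at the diagonal, a term that exploits fluctuations, and a Lyapunov function.

\section{Contraction in distances of Harris type}

\subsection{Setting and main result}
Let $\mu=\mathrm N(0,I_p)$, fix $\ell>0$ and put $\tau=\ell/\sqrt p$. From $x\in\R^p$ the
kernel $\P$ proposes $x+\tau\xi$ with $\xi\sim\mu$, and accepts with probability
$1\wedge e^{-Z}$, where
\[
Z=\tau\ip{x}{\xi}+\tau^2|\xi|^2/2 .
\]
This is the exact kernel of \cite[Section 4.3]{JM} with a standard Gaussian prior and a
vanishing design matrix. It is reversible with respect to $\mu$. Throughout, $c,C>0$
depend only on $\ell$ and may change from line to line. All statements are for $p$
sufficiently large in terms of $\ell$ and any other fixed constants.

Let $d:\R^p\times\R^p\to[0,\infty)$ be Borel and vanish exactly on the diagonal. Writing
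$\mc C(\nu_1,\nu_2)$ for the set of couplings, put
\[
d(\nu_1,\nu_2)=\inf_{\Gamma\in\mc C(\nu_1,\nu_2)}\int d(x,y)\,\Gamma(dx,dy),\qquad
\bar\alpha(d)=\sup_{x\ne y}\frac{d(\delta_x\P,\delta_y\P)}{d(x,y)} .
\]
We say that $d$ is of Harris type if it satisfies the following.

\begin{assumption}\label{ass:harris}
There are a Borel function $V:\R^p\to[0,\infty)$ and a function
$\Psi:[0,\infty)^3\to[0,\infty)$, nondecreasing in each argument and positive when its
first argument is positive, such that $d(x,y)=\Psi(|x-y|,V(x),V(y))$.
\end{assumption}

Both $V$ and $\Psi$ may depend on $p$. We require no drift condition, continuity or
triangle inequality. The three families used in \cite{JM} are
\begin{equation}\label{eq:three}
\begin{gathered}
d_\beta(x,y)=\1\{x\ne y\}\,(2+\beta V(x)+\beta V(y)),\qquad 1\wedge\frac{|x-y|}{\delta},\\
\tilde d_\beta(x,y)=\Big\{\Big(1\wedge\frac{|x-y|}{\delta}\Big)(2+\beta V(x)+\beta V(y))\Big\}^{1/2}.
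\end{gathered}
\end{equation}
With $\phi,\Phi$ the standard normal density and distribution function, define
\[
g(\ell)=\phi(\ell/2)-\ell\,\Phi(-\ell/2).
\]
The hazard rate $\phi(t)/\Phi(-t)$ is positive and has derivative in $(0,1)$. Hence $g$
has exactly one positive zero, $\ell_0\approx1.224$.

\begin{theorem}\label{thm:main}
Fix $\ell>0$, and let $\kappa_p$ be the supremum of $1-\bar\alpha(d)$ over all $d$
satisfying Assumption \ref{ass:harris}. For all large $p$:
\begin{enumerate}
\item[(a)] if $\ell\ne\ell_0$, then $\exp(-Cp^{1/3})\le\kappa_p\le\exp(-cp^{1/3})$;
\item[(b)] if $\ell=\ell_0$, then $\kappa_p\ge p^{-C}$.
\end{enumerate}
Both lower bounds are achieved by explicit lower semicontinuous metrics.
\end{theorem}

The upper bound is proved in Section \ref{sec:upper} and the lower bounds in Section
\ref{sec:lower}.

\subsection{Basic one-step estimates}
Let $X'\sim\delta_x\P$ and $D_x=X'-x$. A prime marks a quantity after one step, and
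$\Delta$ its increment. Put
\[
a(x)=\Prob(D_x\neq0),\qquad b(x)=\E D_x,\qquad s(x)=\frac{|x|^2-p}{2\sqrt p},\qquad U=\cosh s,
\]
and $\mc B=\{|s|\le\sqrt p/4\}$. Under $\mu$, the law of $s$ tends to $\mathrm N(0,1/2)$.

\begin{lemma}\label{lem:basic}
The kernel $\P$ has the following properties.
\begin{enumerate}
\item[(i)] $c\le a\le1-c$. For each $k>0$ there is $c_k>0$ such that, whenever
$p|x-y|^2\le k$, some coupling of $\delta_x\P,\delta_y\P$ has $\Prob(X'=Y')\ge c_k$.
\item[(ii)] $|b(x)-b(y)|\le\tau^2|x-y|$ for all $x,y$, and
$\ip{x-y}{b(x)-b(y)}\le-c|x-y|^2/p$ for $x,y\in\mc B$.
\item[(iii)] $a$ is a function of $s$, and on $\mc B$ we have
$da/ds=-\ell g(\ell)p^{-1/2}+O((1+|s|)/p)$.
\item[(iv)] On $\mc B$ we have $|\E\Delta s|\le C(1+|s|)/p$, $\ s\,\E\Delta s\le C/p$,
$\ \E(\Delta s)^2\le C/p$, and $\Prob(|\Delta s|\ge c/\sqrt p)\ge c$.
\item[(v)] $\P U\le(1-1/p)U+K/p$ on $\R^p$, where $K$ depends only on $\ell$.
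\end{enumerate}
\end{lemma}

The proof is in the Appendix. For a pair $x,y$ and a coupling $(X',Y')$ we write
\[
Q=|x-y|^2,\qquad q=|a(x)-a(y)|,\qquad D=D_x-D_y,
\]
so that $\Delta Q=2\ip{x-y}{D}+|D|^2$. A difference in acceptance probabilities pushes
the two chains apart under every coupling.

\begin{lemma}\label{lem:mismatch}
For all $x,y$, every coupling of $\delta_x\P,\delta_y\P$, and $0<\lambda\le1$,
\[
\Prob(|D|\ge\ell/2)\ge q-e^{-cp},\qquad
\E e^{-\lambda\Delta Q}\le\exp\{\lambda(CQ/p-cq+e^{-cp})\}.
\]
\end{lemma}
\begin{proof}
With probability at least $q$ exactly one chain moves. A nonzero move is shorter than
$\ell/2$ with probability at most $\Prob(|\xi|<\sqrt p/2)$. This gives the first claim,
and hence $\E e^{-2\lambda|D|^2}\le\exp\{-c\lambda(q-e^{-cp})\}$. Put $z=x-y$. Since
$|\ip{z}{D_x}|\le\tau|\ip z\xi|$, the centred variable $\ip{z}{D_x-b(x)}$ is
sub-Gaussian with variance proxy $C\tau^2Q$, and likewise at $y$. Cauchy--Schwarz and
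Lemma \ref{lem:basic}(ii) give
$\E e^{-4\lambda\ip zD}\le\exp(4\lambda\tau^2Q+C\lambda^2\tau^2Q)$. A second application
of Cauchy--Schwarz combines the two bounds.
\end{proof}

\section{A bound for all distances of Harris type}\label{sec:upper}
We will find a level $u_*$ of $V$ with two properties. The set $\{V\le u_*\}$ contains
nearby points with different radii, and the chain leaves $\{V<u_*\}$ quickly. Started
from such a pair, any coupling soon tends to make all three arguments of $\Psi$ at least
as large as they were.

In this section $N\ge1$ is a constant to be chosen last, and $c,C$ do not depend on it
until then. Let $m$ be the least even integer above $Np^{2/3}$, and put $L=p/m$. Thus
$L\le p^{1/3}/N$ and $L\sim p^{1/3}/N$. We use the Gaussian isoperimetric inequality
\cite{Borell}: the $r$-neighbourhood of a set of $\mu$-measure $\Phi(u)$ has measure at
least $\Phi(u+r)$. In particular,
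\begin{equation}\label{eq:conc}
\mu(A_1),\mu(A_2)\ge v\quad\Longrightarrow\quad \operatorname{dist}(A_1,A_2)^2\le8\log(1/v).
\end{equation}

\subsection{Small sets and thin shells}
Let $X_t$ be a chain with kernel $\P$. The first lemma uses the conductance argument of
\cite{ALPW} and the truncation of \cite{GMT}.

\begin{lemma}\label{lem:small}
Let $\mu(A)=e^{-L}$, $\mu(E)\le2e^{-L}$ and $X_0\sim\mu(\cdot\mid A)$. Then
$\Prob(X_t\in E)\le3e^{-ct/m}$ for $0\le t\le p$.
\end{lemma}
\begin{proof}
Let $0<\mu(S)\le e^{-L/2}$. We first show that
\begin{equation}\label{eq:flow}
\int_S\P(x,S^c)\,\mu(dx)\ge c\,m^{-1/2}\mu(S).
\end{equation}
Take $c_1$ from Lemma \ref{lem:basic}(i), and let $S_0=\{x\in S:\P(x,S^c)<c_1/2\}$. The
claim is clear if $\mu(S_0)\le\mu(S)/2$. Otherwise write $\mu(S_0)=\Phi(-u)$, where
$u\ge c\sqrt L$. The points outside $S_0$ but within $p^{-1/2}$ of it have measure at
least $p^{-1/2}\phi(u)\ge p^{-1/2}u\,\mu(S_0)$. From each of them the chain crosses
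between $S$ and $S^c$ with probability at least $c_1/2$. The flows in the two directions
are equal, so \eqref{eq:flow} follows.

Let $\mc E(f)=\ip{f}{(I-\P)f}$ in $L^2(\mu)$. By Cheeger's inequality \cite{LS},
\eqref{eq:flow} gives $\mc E(f)\ge c\|f\|^2/m$ for all $f\ge0$ with
$\mu(f>0)\le e^{-L/2}$. Now take $f=\P^t\1_A$, and apply this to $(f-e^{-L/2})_+$. We get
$\mc E(f)\ge c(\|f\|^2-2e^{-3L/2})/m$. The holding probability is at least $c$, so
$\|f\|^2-\|\P f\|^2\ge c\,\mc E(f)$. Iterating, and taking $c\le1/4$,
\[
\|\P^t\1_A\|^2\le e^{-L}(e^{-2ct/m}+2e^{-L/2})\le3e^{-L}e^{-2ct/m}\qquad(t\le p).
\]
Finally apply Cauchy--Schwarz to $\Prob(X_t\in E)=e^L\ip{\P^t\1_A}{\1_E}$.
\end{proof}

By Lemma \ref{lem:basic}(iv), at states with $|s|\le4\sqrt L$ the variable $w=\sqrt L\,s$
satisfies
\begin{equation}\label{eq:w}
|\E\Delta w|\le C/m,\qquad\E(\Delta w)^2\le C/m,\qquad\Prob(|\Delta w|\ge c/\sqrt m)\ge c .
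\end{equation}
Let $T_{\rm ex}$ be the first time that $|s(X_t)|>3\sqrt L$.

\begin{lemma}\label{lem:shell}
There is $\eta\in(0,1]$, depending only on $\ell$, such that for every interval $J$ of
length $\eta/\sqrt L$, every starting point and every integer $k\ge1$,
\[
\Prob\big(\#\{t<km\wedge T_{\rm ex}:s(X_t)\in J\}\ge km/8\big)\le e^{-k/16}.
\]
\end{lemma}
\begin{proof}
Write $\{s\in J\}=\{|w-\bar w|\le\eta/2\}$, and let $\psi(w)=\{\eta^2+(w-\bar w)^2\}^{1/2}$.
This function is convex and $1$-Lipschitz, and its second derivative is at least
$1/(3\eta)$ on $|w-\bar w|\le\eta$. By \eqref{eq:w}, before $T_{\rm ex}$,
\[
\E[\Delta\psi\mid X_t]\ge-\frac Cm+\frac{c}{\eta m}\1\{s(X_t)\in J\}.
\]
Also $\E|w_{m\wedge T_{\rm ex}}-w_0|\le C$. So the number $H$ of visits to $J$ before
$m\wedge T_{\rm ex}$ has $\E H\le C\eta m$. As $H\le m$, we get
$\E e^{H/m}\le1+2C\eta\le e^{1/16}$ for small $\eta$. Multiply over $k$ blocks by the
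Markov property, and use Markov's inequality.
\end{proof}

We also need starting pairs at an almost exactly prescribed distance.

\begin{lemma}\label{lem:pairs}
Let $N$ be large enough, and let $A_1,A_2\subset\mc B$ have measure at least $e^{-L}/2$.
For every $\varrho\in[9L,10L]$ there are $x\in A_1$ and $y\in A_2$ with
$\varrho-3\le|x-y|^2\le\varrho$.
\end{lemma}
\begin{proof}
For integers $1\le j\le10L$ let $O_jf(x)=\E f(\sqrt{1-j/p}\,x+\sqrt{j/p}\,\xi)$. This is
a positive semidefinite Markov operator on $L^2(\mu)$. The set
$B_j=\{x\in A_1:O_j\1_{A_1}(x)<e^{-2L}\}$ therefore satisfies
\[
\mu(B_j)^2\le\ip{\1_{B_j}}{O_j\1_{B_j}}\le e^{-2L}\mu(B_j).
\]
Removing all the $B_j$ from $A_1$ leaves measure at least $e^{-L}/4$. By \eqref{eq:conc},
some remaining point $x_0$ and some $y\in A_2$ have $|x_0-y|^2\le8L+12$. Choose $j$ with
$|x_0-y|^2+j\in(\varrho-2,\varrho-1]$. Put
$x=\sqrt{1-j/p}\,x_0+\sqrt{j/p}\,\xi$ and $v=\sqrt{1-j/p}\,x_0-y$.

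The event $x\in A_1$ has probability at least $e^{-2L}$. The bounds
$|\ip v\xi|\le3\sqrt L|v|$ and $\big||\xi|^2-p\big|\le6\sqrt{pL}$ both hold outside an
event of smaller probability, so some $\xi$ satisfies all three conditions. Since
$|v-(x_0-y)|\le20L/\sqrt p$,
\[
|x-y|^2=|v|^2+2\sqrt{j/p}\,\ip v\xi+j|\xi|^2/p=|x_0-y|^2+j+O(L^{3/2}/\sqrt p).
\]
The error is $O(N^{-3/2})$, which is at most $1$ for large $N$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}
Let $\ell\ne\ell_0$, let $d$ be of Harris type, and suppose that
$\bar\alpha(d)<1-\kappa$ with $\kappa>0$. For each $x,y$ some coupling has
$\E d(X',Y')\le(1-\kappa)d(x,y)$. This is a Borel condition on $x$, $y$ and the coupling.
The Jankov--von Neumann theorem gives a universally measurable choice, and hence a
Markov chain $(X_t,Y_t)$ whose coordinates each have kernel $\P$ \cite[Chapter 7]{BS}.
For bounded stopping times $T\ge1$,
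\begin{equation}\label{eq:super}
\E\, d(X_T,Y_T)\le(1-\kappa)\,d(X_0,Y_0).
\end{equation}

\medskip\noindent\emph{Step 1: the critical level.}
Put $h=\eta/\sqrt L$. Call $u\ge0$ \emph{wide} if, for some $\theta$, both
$\{V\le u,\ s\le\theta\}$ and $\{V\le u,\ s\ge\theta+h\}$ have measure at least $e^{-L}$.
All large $u$ are wide. The possible $\theta$ lie in a bounded set, so the infimum $u_*$
of the wide levels is itself wide. Choose subsets $A_1,A_2$ of the two corresponding
sets, each of measure exactly $e^{-L}$.

Let $S=\{V<u_*\}$. We claim that, for some interval $J$ of length $h$,
\[
E=S\cap\{s\notin J\}\quad\text{has}\quad\mu(E)\le2e^{-L}.
\]
This is trivial if $\mu(S)\le2e^{-L}$. Otherwise let $\theta$ be the largest number with
$\mu(S\cap\{s\le\theta\})=e^{-L}$, and take $J=[\theta,\theta+h]$. Suppose that
$\mu(S\cap\{s>\theta+h\})>e^{-L}$. After a slight increase of $\theta$, both measures
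exceed $e^{-L}$. They still do so when $S$ is replaced by $\{V\le u\}$ for some $u<u_*$,
which contradicts the definition of $u_*$.

\medskip\noindent\emph{Step 2: both chains leave $S$.}
Put $n=\lfloor L\rfloor$, so that $nm\le p$. For $1\le k\le n$, let $\mc O_k$ be the event
that a single chain is in $S$ at $km/4$ or more of the times in $[km/2,km)$. Start it
from $\mu(\cdot\mid A_i)$. Since $\mu(|s|>3\sqrt L)\le2e^{-4L}$, a union bound gives
$\Prob(T_{\rm ex}\le p)\le e^{-L}$. Lemma \ref{lem:shell} controls the visits to $J$.
Lemma \ref{lem:small} and Markov's inequality control those to $E$. Together they give
\[
\Prob(\mc O_k)\le e^{-L}+e^{-k/16}+12e^{-ck/2}.
\]
So for a smaller $c$, the function $\sum_{k\le n}e^{ck}\,\Prob_x(\mc O_k)$ has mean at
most $C$ over $A_i$. Hence there are sets $A_i^*\subset A_i\cap\{|s|\le3\sqrt L\}$, of
measure at least $e^{-L}/2$, on which $\Prob_x(\mc O_k)\le Ce^{-ck}$ for all $k\le n$.

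Fix $\varrho\in[9L,10L]$. Start the coupled chain at the pair
$(x,y)\in A_1^*\times A_2^*$ given by Lemma \ref{lem:pairs}, and let
\[
T=nm\wedge\min\{t\ge m:X_t\notin S,\ Y_t\notin S\}.
\]
If $T\ge km$ with $2\le k\le n$, then $\mc O_k$ occurs for one of the two chains.
Therefore
\begin{equation}\label{eq:tail}
\Prob(T\ge km)\le Ce^{-ck}\qquad(k\le n).
\end{equation}

\medskip\noindent\emph{Step 3: the distance grows.}
Let $\chi\in(0,1)$. Let $T_0$ be the first time that $s(X_t)$ or $s(Y_t)$ is more than
$h/4$ from its initial value, capped at $\lfloor\chi m\rfloor$. By \eqref{eq:w} and
Chebyshev's inequality, $\Prob(T_0<\lfloor\chi m\rfloor)\le C\chi/\eta^2$. Before $T_0$
we have $s(Y_t)-s(X_t)\ge h/2$. Since $g(\ell)\ne0$, Lemma \ref{lem:basic}(iii) gives
\[
|a(X_t)-a(Y_t)|\ge ch/\sqrt p\ge c\eta N^{3/2}/m\qquad(t<T_0).
\]
Write $Q_t=|X_t-Y_t|^2$ and let $\mc F_t$ be the natural filtration. Apply Lemma
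\ref{lem:mismatch} separately for $Q_t\le24L$ and $Q_t>24L$. For a constant
$G=c\eta N^{3/2}$, and $C_1$ depending only on $\ell$, we get
\[
\E[e^{-\lambda Q_{t+1}}\mid\mc F_t]\le
\exp\Big\{-\lambda Q_t+\frac{\lambda}{m}\big(C_1-G\1\{t<T_0\}\big)\Big\}+e^{-12\lambda L}.
\]
Thus $W_t=\exp\{-\lambda(Q_t-Q_0)+\lambda G(t\wedge T_0)/m-\lambda C_1t/m\}$ satisfies
$\E[W_{t+1}\mid\mc F_t]\le W_t+e^{\lambda G-2\lambda L}$. Since $T\le p$, we have
$\E W_T\le2$ for large $p$. Fix $\lambda\in(0,1]$, depending only on $\ell$, so small
that \eqref{eq:tail} gives $\E e^{\lambda C_1T/m}\le C$. As $T>T_0$, H\"older's
inequality yields
\[
\big(\E e^{-\lambda(Q_T-Q_0)/3}\big)^3\le\E W_T\cdot\E e^{\lambda C_1T/m}\cdot\E e^{-\lambda GT_0/m}
\le C\big(\chi/\eta^2+e^{-\lambda G\chi/2}\big).
\]
Choose $\chi$ small and then $N$ large, so that the right side is at most $e^{-6}$. With
$\nu=\lambda/3$ and $Q_0\ge\varrho-3$, we obtain
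\begin{equation}\label{eq:grow}
\E e^{-\nu(Q_T-\varrho)}\le1/2 .
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
Let $F(\varrho)=\Psi(\sqrt\varrho,u_*,u_*)$. Monotonicity gives $d(x,y)\le F(\varrho)$,
and also $d(X_T,Y_T)\ge F(Q_T)$ on $\{T<nm\}$. By \eqref{eq:super},
\begin{equation}\label{eq:F}
\E[F(Q_T);T<nm]\le(1-\kappa)F(\varrho).
\end{equation}
Put $f(\varrho)=1-e^{-\nu(\varrho-9L)}$ and
$\gamma=\inf_{9L<\varrho\le10L}F(\varrho)/f(\varrho)$, so that $0<\gamma<\infty$. Since
$F$ is nonnegative and nondecreasing, $F\ge\gamma f(10L)f$ on all of $[0,\infty)$. Let
$\varepsilon=Ce^{-cn}\le1/2$ be the bound on $\Prob(T=nm)$ from \eqref{eq:tail}. By
\eqref{eq:grow},
\[
\E[f(Q_T);T<nm]\ge1-\varepsilon-\tfrac12e^{-\nu(\varrho-9L)}\ge(1-\varepsilon)f(\varrho).
\]
Insert this in \eqref{eq:F}, divide by $f(\varrho)$, and take the infimum over
$\varrho\in(9L,10L]$. We find $1-\kappa\ge(1-e^{-\nu L})(1-\varepsilon)$. As $N$ depends
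only on $\ell$, this gives $\kappa\le\exp(-cp^{1/3})$. \qed

\section{Metrics that attain the bound}\label{sec:lower}
We subtract from a weighted discrete metric a bonus for pairs that are close to each
other and close to the sphere $\{s=0\}$. Put $M=s(x)^2+s(y)^2$ and
\[
I(x,y)=A\log(1+pQ)-\Lambda(Q)(M_0-M).
\]
We use two choices of parameters, in terms of constants $K_1,K_2,K_3\ge1$:
\begin{align*}
&\text{(A), for $\ell=\ell_0$:}&&\Lambda\equiv K_1,\quad A=K_2,\quad M_0=K_3\log p;\\
&\text{(B), for any $\ell$:}&&A=K_1,\quad M_0=K_2,\quad
\Lambda(Q)=L\big(1+\sqrt{Q/L}\big)^{-1/4},\quad L=K_3p^{1/3}.
\end{align*}

\begin{lemma}\label{lem:sub}
In either case there are $K_1,K_2,K_3$ and $K_*\ge1$, depending only on $\ell$, such that:
\begin{enumerate}
\item[(a)] $I(x,y)<0$ whenever $U(x)+U(y)\le4K$;
\item[(b)] if $M\le M_0$ and $pQ\ge K_*$, then some coupling of $\delta_x\P,\delta_y\P$
has $\E e^{-\Delta I}\ge1+1/p$.
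\end{enumerate}
\end{lemma}

The coupling synchronizes acceptances as far as possible. The two moves share their
direction orthogonal to the plane of $x$ and $y$, and are otherwise independent. The
calculation is in the Appendix.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $\Theta=1\vee e^{-I}$. It equals $1$ for $M\ge M_0$, and it is nonincreasing in $Q$
and in $M$. Its maximum $\bar\Theta=e^{\Lambda(0)M_0}$ is $p^C$ in case (A) and
$\exp(Cp^{1/3})$ in case (B). With $c_{K_*}$ from Lemma \ref{lem:basic}(i), put
$B=2/c_{K_*}\ge2$ and
\[
d(x,y)=\1\{x\ne y\}\big(B\bar\Theta-\Theta(x,y)+w(x,y)\big),\qquad w(x,y)=\frac{U(x)+U(y)}{2K}.
\]
This is lower semicontinuous and of Harris type with $V=|s|$. It is a metric, because
$B\bar\Theta-\Theta$ varies by a factor of at most two.

By Lemma \ref{lem:basic}(v), every coupling has $\E w'\le w-w/p+1/p$. For $x\ne y$ there
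are three cases.
\begin{itemize}
\item If $pQ\le K_*$, use the coupling of Lemma \ref{lem:basic}(i). Then
$\E d'\le(B-2)\bar\Theta+\E w'\le d-w/p$.
\item If $pQ>K_*$ and $I<0$, then $M<M_0$. Lemma \ref{lem:sub}(b) gives
$\E\Theta'\ge\Theta+1/p$, so again $\E d'\le d-w/p$.
\item If $pQ>K_*$ and $I\ge0$, then $\Theta'\ge1=\Theta$, and $w>2$ by Lemma
\ref{lem:sub}(a). So $\E d'\le d-w/(2p)$.
\end{itemize}
Since $w\ge1/K$, we have $d\le C\bar\Theta w$. Hence $1-\bar\alpha(d)\ge c/(p\bar\Theta)$.
\end{proof}

\section{Applications}
Suppose that $d$ is a metric with $\bar\alpha(d)<1$, and that
$d(\delta_x\P,\delta_x\P_\epsilon)\le\epsilon(1+V(x))$ for all $x$. For an invariant
measure $\mu_\epsilon$ of $\P_\epsilon$, the bound of \cite[Section 1.2]{JM} reads
\begin{equation}\label{eq:JM}
d(\mu,\mu_\epsilon)\le\frac{\epsilon}{1-\bar\alpha(d)}\,(1+\mu_\epsilon V).
\end{equation}
The factor that \cite[Section 3.2]{JM} derives from a one-step error in a semimetric is
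at least as large. For $\ell\ne\ell_0$, Theorem \ref{thm:main} says that the best factor
available in \eqref{eq:JM} from a distance of Harris type is $\exp(\Theta(p^{1/3}))$. We
now compare this with the factor given by the distances \eqref{eq:three}, and with what
can be had outside the class.

\subsection{Application to the weighted total variation and Wasserstein distances}
For $d_\beta$, the next result is the analogue for $\P$ of the obstruction in
\cite{QHlim}. The new point is that enlarging the scale $\delta$ does not remove it.

\begin{proposition}\label{prop:JM}
Let $\ell\ne\ell_0$. For large $p$, every Borel $V\ge0$ and all $\beta,\delta>0$, each
distance in \eqref{eq:three} has $1-\bar\alpha\le e^{-cp}$. If $\delta>\sqrt p/10$, the
two distances involving $\delta$ have $\bar\alpha\ge1$.
\end{proposition}
\begin{proof}
Put $\rho(x,y)=1\wedge(|x-y|/\delta)$, read as $\1\{x\ne y\}$ when $\delta=0$. By
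Jensen's inequality, $\bar\alpha(\sqrt d)\le\sqrt{\bar\alpha(d)}$. So it suffices to
treat $\tilde d_\beta$ for $\delta\ge0$. Suppose that $\bar\alpha(\tilde d_\beta)<1-\kappa$
with $\kappa>0$. Define
\[
w=(1+\beta V)^{1/4},\qquad\psi(x)=\E\big[3\wedge\{w(X')/w(x)\}\big].
\]
Take $x\ne y$, a coupling that contracts by $1-\kappa$, and an event
$\mc G\subset\{X'\ne Y'\}$. Then $\E[w(X');\mc G]\ge\{\psi(x)-3\Prob(\mc G^c)\}w(x)$, and
likewise at $y$. The $4$-norm of $(w(x),w(y))$ is $\tilde d_\beta^{1/2}\rho^{-1/4}$.
Convexity of this norm and Cauchy--Schwarz give
\begin{equation}\label{eq:psi}
\psi(x)\wedge\psi(y)\le\big\{(1-\kappa)\,\E[(\rho/\rho')^{1/2};\mc G]\big\}^{1/2}+3\Prob(\mc G^c).
\end{equation}
In the other direction, for $u,v\ge0$ and $t>0$ we have
\[
u^2(3\wedge t)+v^2(3\wedge t^{-1})\ge u^2+v^2-2(u-v)^2.
\]
Indeed the left side is at least $2uv$, $3u^2$ or $3v^2$, according as $t\in[1/3,3]$,
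$t>3$ or $t<1/3$. By reversibility, every bounded $f\ge0$ therefore satisfies
\begin{equation}\label{eq:hardy}
\int f^2(1-\psi)\,d\mu\le\iint\{f(x)-f(y)\}^2\,\P(x,dy)\,\mu(dx).
\end{equation}

Suppose first that $\delta\le\sqrt p/10$. For $|x-y|\ge\sqrt p/5$, let $\mc G$ be the
event that both steps are shorter than $\sqrt p/20$. Then \eqref{eq:psi} gives
$\psi(x)\wedge\psi(y)\le1-\kappa/2+3e^{-p}$. The set on which $\psi$ exceeds this value
has diameter at most $\sqrt p/5$, and so has measure at most $e^{-cp}$. Taking $f=1$ in
\eqref{eq:hardy} gives $\kappa\le Ce^{-cp}$.

Now let $\delta>\sqrt p/10$, and take $f_\pm=(1-|s\mp2|)_+$. Then $\mu(f_\pm^2)\ge c$, and
the right side of \eqref{eq:hardy} is at most $C/p$. Since $\psi\le3$, both sets
$\{f_\pm>0,\ \psi>1-p^{-3/4}\}$ have measure at least $cp^{-3/4}$. By \eqref{eq:conc}
they contain points $x,y$ with $Q\le C\log p$. These points have $Q\ge1$, and
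$q\ge c/\sqrt p$ by Lemma \ref{lem:basic}(iii).

Put $u=2\ip{x-y}{D}/Q$ and $\mc G=\{|u|\le1/2,\ |D|\le4\ell\}$. Then $|\E u|\le C/p$,
$\E u^2\le C/p$ and $\Prob(\mc G^c)\le e^{-cp}$. On $\mc G$ both distances are below
$\delta$, and
\[
(\rho/\rho')^{1/2}=(1+u+|D|^2/Q)^{-1/4}\le1-\frac u4+Cu^2-\frac cQ\1\{|D|\ge\ell/2\}.
\]
Lemma \ref{lem:mismatch} and \eqref{eq:psi} now give
$\psi(x)\wedge\psi(y)\le1-c/(\sqrt p\log p)$. This contradicts the choice of $x$ and $y$.
\end{proof}

\subsection{Application to the approximation error}
In the rest of this section $\ell>0$ is arbitrary, $t=p^3$, and $d_\beta$ is built on
$V=U$ with $\beta=p^{-2}$. The $L^2(\mu)$ spectral gap of $\P$ is at least $c/p$
\cite{ALPW}, and $\P$ holds with probability at least $c$. If $|x|\le3\sqrt p$, the first
accepted state has density at most $C\tau^{-p}e^{|x|^2/2}\le e^{Cp\log p}$ with respect
to $\mu$. It follows that
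\begin{equation}\label{eq:mix}
\|\delta_x\P^t-\mu\|_{\rm TV}\le e^{-p}\qquad(|x|\le3\sqrt p).
\end{equation}
By Lemma \ref{lem:basic}(v), for $n\ge t$ every coupling of $\delta_x\P^n,\delta_y\P^n$ has
\begin{equation}\label{eq:nstep}
\E d_\beta(X_n,Y_n)\le2\Prob(X_n\ne Y_n)+\tfrac\beta4\{U(x)+U(y)\}+2\beta K .
\end{equation}
If $x\ne y$ and $|x|\vee|y|>2\sqrt p$, then $U(x)+U(y)\ge e^{\sqrt p}$, and the right side
is at most $d_\beta(x,y)/2$. The usual multi-step argument \cite{Mit,RS} now shows that
the true sensitivity of $\mu$ is polynomial.

\begin{remark}
Suppose that $d_\beta(\delta_x\P,\delta_x\P_\epsilon)\le\epsilon(1+U(x))$ for all $x$, and
that $\mu_\epsilon$ is invariant for $\P_\epsilon$ with $\mu_\epsilon U<\infty$. Then
$d_\beta(\mu,\mu_\epsilon)\le4p^3\epsilon\,(1+\mu_\epsilon U)$.
\end{remark}
\begin{proof}
By \eqref{eq:mix} and \eqref{eq:nstep}, $\P^t$ contracts $d_\beta$ by $1/2$. By Lemma
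\ref{lem:basic}(v), each $\P^k$ expands it by at most $1+\beta K\le2$. Hence
\[
d_\beta(\mu,\mu_\epsilon)\le d_\beta(\mu\P^t,\mu_\epsilon\P^t)
+\sum_{k<t}d_\beta(\mu_\epsilon\P^{k+1},\mu_\epsilon\P_\epsilon\P^k)
\le\tfrac12d_\beta(\mu,\mu_\epsilon)+2t\epsilon(1+\mu_\epsilon U).\qedhere
\]
\end{proof}

\subsection{Contraction without monotonicity}
Finally, monotonicity cannot be dropped from Assumption \ref{ass:harris}. We use the
observation of \cite{PS} that reflection synchronizes acceptances between points of
equal norm.

\begin{proposition}
For every $\ell>0$ and large $p$, there is a symmetric lower semicontinuous $d$, vanishing
exactly on the diagonal and depending only on $(|x-y|,|x|,|y|)$, with
$1-\bar\alpha(d)\ge cp^{-4}$.
\end{proposition}
\begin{proof}
Let $|x|,|y|\le2\sqrt p$, and run the chains independently for $t$ steps. By
\eqref{eq:mix}, with probability at least $cp^{-1/2}$ their norms are then below
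$2\sqrt p$ and within $p^{-1/2}$ of each other. By Lemma \ref{lem:basic}(i) and rotation
invariance, one more step makes the norms equal, and below $3\sqrt p$, with probability
at least $c$. The states are now exchanged by a linear reflection $R$, with unit normal
$e$. Run $Y=RX$ for $t$ steps. With probability at least $cp^{-1/2}$ we end with
$|X-Y|=2|\ip eX|\le p^{-1/2}$, and one more step merges the chains with probability at
least $c$. If a stage fails, continue independently. For $n=2t+2$ this gives
$\Prob(X_n=Y_n)\ge c/p$, and each step is a coupling of the one-step kernels.

Define $d^{(0)}=d_\beta$ and $d^{(k+1)}(x,y)=d^{(k)}(\delta_x\P,\delta_y\P)$. These
functions are finite, symmetric and orthogonally invariant. They are lower
semicontinuous because $x\mapsto\delta_x\P$ is weakly continuous. They vanish only on
the diagonal, because optimal couplings exist and $x\mapsto\delta_x\P$ is injective.
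Backward induction along the coupling above, together with \eqref{eq:nstep}, gives
$d^{(n)}\le(1-c/p)d^{(0)}$ on the ball of radius $2\sqrt p$. For the other pairs the
independent coupling gives the same bound. Define $\kappa$ by $(1-\kappa)^n=1-c/p$, and
put $d=\min_{0\le k<n}(1-\kappa)^{-k}d^{(k)}$. Then $\kappa\ge cp^{-4}$, and
\[
d(\delta_x\P,\delta_y\P)\le\min_{0\le k<n}(1-\kappa)^{-k}d^{(k+1)}(x,y)\le(1-\kappa)\,d(x,y).\qedhere
\]
\end{proof}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:basic}}
Let $\xi_1$ be the component of $\xi$ along $x$, and put $\sigma=\tau|x|$. Then
$Z=\sigma\xi_1+\tau^2|\xi|^2/2$ and $\sigma^2=\ell^2(1+2s/\sqrt p)$. Let
$\varphi(z)=e^{-z}\1\{z>0\}$.

(i) We have $Z\le\ell^2$ on $\{\xi_1\le0,|\xi|^2\le2p\}$, and $Z\ge\ell^2/4$ on
$\{\xi_1\ge0,|\xi|^2\ge p/2\}$. This bounds $a$. Next let $|x|\le|y|$ and $v=(y-x)/\tau$.
Any proposed state is at least as likely to be accepted from $y$ as from $x$. So for
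$u>0$ the overlap of the two kernels is at least
\[
\E\big[(1\wedge e^{-Z})(1\wedge e^{\ip\xi v-|v|^2/2})\big]\ge e^{-u|v|-|v|^2/2}\{a(x)-\Phi(-u)\}.
\]
Take $u$ to be a large constant.

(ii) Differentiating $b(x)=\tau\E[\xi(1\wedge e^{-Z})]$ gives
$\nabla b=-\tau^2\E[\xi\xi^{\mathsf T}\varphi(Z)]$, which has norm at most $\tau^2$. For
$|x|\le2\sqrt p$ we have $\varphi(Z)\ge c$ on $\{0\le\xi_1\le1,|\xi|^2\le2p\}$, an event
of probability at least $1/3$. For a unit vector $e$, $\Prob(|\ip e\xi|\le1/4)\le1/5$.
Hence $\nabla b\preceq-c\tau^2I$ on this ball, and we integrate from $y$ to $x$.

(iii) We have $\partial_\sigma a=-\E[\xi_1\varphi(Z)]$, and $\sigma\in[\ell/2,2\ell]$ on
$\mc B$. Put $u=\tau^2(|\xi|^2-\xi_1^2)/2$, which is independent of $\xi_1$, and
$Z_1=\sigma\xi_1+u$. Then
\[
|\varphi(Z)-\varphi(Z_1)|\le\tau^2\xi_1^2/2+\1\{-\tau^2\xi_1^2/2\le Z_1\le0\}.
\]
Splitting at $|\xi_1|=p^{1/8}$ and conditioning on $u$, we see that replacing $Z$ by $Z_1$
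changes $\partial_\sigma a$ by $O(p^{-3/4})$. The function
\[
\E[\xi_1\varphi(Z_1)\mid u]=\int_{-u/\sigma}^\infty ze^{-\sigma z-u}\phi(z)\,dz
\]
is Lipschitz in $(\sigma,u)\in[\ell/2,2\ell]\times[0,\infty)$, and it equals $g(\ell)$ at
$(\ell,\ell^2/2)$. The claim follows from $\E|u-\ell^2/2|\le C/\sqrt p$,
$|\sigma-\ell|\le C|s|/\sqrt p$ and $d\sigma/ds=\ell^2/(\sigma\sqrt p)$.

(iv) On acceptance, $\Delta s=Z/\sqrt p$. This gives the second moment. It also gives the
last bound, since $\ell^2/4\le Z\le C$ on $\{0\le\xi_1\le1,\ p/2\le|\xi|^2\le2p\}$. The
function $z(1\wedge e^{-z})$ is $1$-Lipschitz, so
$\sqrt p\,\E\Delta s=H(\sigma)+O(p^{-1/2})$, where $H(\sigma)$ is its mean under
$\mathrm N(\ell^2/2,\sigma^2)$. The density $f$ of that law satisfies
$f(-z)=f(z)e^{-z\ell^2/\sigma^2}$, whence
\[
H(\sigma)=\int_0^\infty zf(z)\big(e^{-z}-e^{-z\ell^2/\sigma^2}\big)\,dz .
\]
Thus $H(\sigma)/(\ell^2-\sigma^2)$ extends to a positive continuous function on
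$[0,\infty)$. For fixed $R$ and $|x|\le R\sqrt p$ we obtain
\begin{equation}\label{eq:drift}
p\,\E\Delta s=-\theta(x)\,s+O(1),\qquad 0<c_R\le\theta(x)\le C_R .
\end{equation}
This gives the first two bounds.

(v) Put $u=p^{-1/2}$. Then $\E e^{\Delta s}-1=\E[(e^{uZ}-1)(1\wedge e^{-Z})]$, and the
integrand is at most $u$. Fix $R\ge2$ so large that $\Prob(Z\le-18)\ge1/3$ whenever
$|x|>R\sqrt p$. On that event the integrand is at most $-9u$. For such $x$ we get
$\P e^s\le(1-2u)e^s$. Also $\P e^{-s}\le e^{\sqrt p/2}\le ue^s$, so $\P U\le(1-u)U$. For
$|x|\le R\sqrt p$, Taylor's formula and \eqref{eq:drift} give
\[
p(\P U-U)\le-c\,s\sinh s+C\cosh s\le-U+K.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:sub}}
Here $c,C$ do not depend on $K_1,K_2,K_3$, although the threshold for $p$ does. Let
$M\le M_0$ and $pQ\ge K_*$. Then $x,y\in\mc B$ and $Q\le6p$. Write $z=x-y$,
$s_x=s(x)$, $s_y=s(y)$, $\Lambda=\Lambda(Q)$, and
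\[
\vartheta=\partial_QI=\frac{Ap}{1+pQ}+|\partial_Q\Lambda|\,(M_0-M),\qquad
\Gamma^2=\vartheta^2Q+\Lambda^2M .
\]
The function $\Lambda$ is convex in $Q$. It is $H$-Lipschitz in $\sqrt Q$, with $H=0$ in
case (A) and $H=\sqrt L$ in case (B). Since the logarithm is concave,
\[
\Delta I\le\Sigma:=\vartheta\,\Delta Q+\Lambda\,\Delta M+H|D||\Delta M| .
\]
In case (B), $\Lambda\ge L^{3/4}/2$. So in both cases, for large $p$,
\begin{equation}\label{eq:sizes}
1\le\Lambda\le\sqrt p,\qquad H(1+M)\le\Lambda,\qquad A/2\le\vartheta Q\le\sqrt{p/2}.
\end{equation}
Lemma \ref{lem:basic}(iii) gives $q\le C\sqrt{M/p}$ in general, and $q\le C(1+M)/p$ when
$\ell=\ell_0$.

\medskip\noindent\emph{The coupling.}
Let $\Pi$ be a two-dimensional subspace containing $x$ and $y$. An accepted move from $x$
has the form $\tau(\zeta_x+\rho_x\omega)$, where $\zeta_x\in\Pi$, $\rho_x\ge0$, and
$\omega$ is an independent uniform unit vector in $\Pi^\perp$. Draw $(\zeta_x,\rho_x)$ and
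$(\zeta_y,\rho_y)$ independently from their laws given acceptance, and use the same
$\omega$ for both chains. Independently of these, couple the two acceptance indicators
maximally. Let $\mc A_j$ be the event that exactly $j$ chains accept. Then
$\Prob(\mc A_1)=q$, $\Prob(\mc A_2)\ge c$, and $\Sigma=0$ on $\mc A_0$.

Conditioning on acceptance multiplies densities by at most $C$. So $|\zeta|$ and
$|\rho-\sqrt p|$ have bounded moments, and
\[
\E[|D|^2\mid\mc A_2]\le\frac Cp,\qquad\E[|D|^2+|\Delta Q|\mid\mc A_1]\le C,\qquad
\E[(\Delta M)^2\mid\mc A_j]\le\frac{C(1+M)}p .
\]

\medskip\noindent\emph{One chain accepts.}
These bounds give $\E[|\Sigma|\mid\mc A_1]\le C\vartheta+C\Lambda\sqrt{(1+M)/p}$. Using
$e^{-u}-1\ge-(1\wedge|u|)$,
\begin{equation}\label{eq:one}
p\,\E[e^{-\Sigma}-1;\mc A_1]\ge-Cpq(1\wedge\vartheta)-C\Gamma\sqrt{1+M}.
\end{equation}

\medskip\noindent\emph{Both accept: the mean.}
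By Lemma \ref{lem:basic}(ii),
\[
\E[\ip zD;\mc A_2]=\ip z{b(x)-b(y)}-\E[\ip zD;\mc A_1]\le\frac{-cQ+C\sqrt{QM}}{p}.
\]
Also $\E[s_x\Delta s_x;\mc A_2]=\{\Prob(\mc A_2)/a(x)\}\,s_x\E\Delta s_x\le C/p$ by Lemma
\ref{lem:basic}(iv), and likewise at $y$. Hence $\E[\Delta M;\mc A_2]\le C/p$, and
\begin{equation}\label{eq:mean}
p\,\E[\Sigma;\mc A_2]\le-c\vartheta Q+C(\Gamma\sqrt M+\vartheta+\Lambda).
\end{equation}

\medskip\noindent\emph{Both accept: the fluctuation.}
On $\mc A_2$, the terms $2\vartheta\ip zD+2\Lambda(s_x\Delta s_x+s_y\Delta s_y)$ of
$\Sigma$ have linear part $2\tau\ip v{(\zeta_x,\zeta_y)}$, where
\[
v=\big(\vartheta z+\Lambda s_xx/\sqrt p,\ -\vartheta z+\Lambda s_yy/\sqrt p\big)\in\Pi\times\Pi .
\]
We have the identity $\ip z{s_xx-s_yy}=\sqrt p\,(s_x-s_y)^2+Q(s_x+s_y)/2$. Together with
$|x|^2,|y|^2\ge p/2$ and \eqref{eq:sizes}, it gives
\[
|v|^2\ge2\vartheta^2Q+\tfrac12\Lambda^2M-\vartheta Q\Lambda\sqrt{2M/p}\ge\Gamma^2/4-1 .
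\]
Suppose that $v\neq0$, and fix $R\ge2$. Consider the part of $\mc A_2$ on which
$\rho_x,\rho_y$ are within $1$ of $\sqrt p$, and $(\zeta_x,\zeta_y)$ is within $1$ of
$-Rv/|v|$. It has probability at least $c_R>0$, because $Z$ is bounded there for both
chains. On this event $|D|,|\Delta s_x|,|\Delta s_y|\le C_R/\sqrt p$ and
$|D_x|^2,|D_y|^2\le2\ell^2$. Therefore
\[
\sqrt p\,\Sigma\le-2\ell(R-1)|v|+4\ell^2\Lambda\sqrt M+C_R(\vartheta+\Lambda)/\sqrt p .
\]
Now $|v|\ge\Gamma/2-1$ and $\vartheta/\sqrt p\le\Gamma/\sqrt{K_*}$. Choose $R$ and then
$K_*$, depending only on $\ell$, so that the right side is at most $C-\Gamma$. With
$\Sigma_-$ the negative part of $\Sigma$, this shows that
\begin{equation}\label{eq:fluct}
p\,\E[\Sigma_-^2;\mc A_2]\ge c\Gamma^2-C .
\end{equation}
If $v=0$ then $\Gamma\le2$, and \eqref{eq:fluct} is trivial.

\medskip\noindent\emph{Choice of constants.}
Combine \eqref{eq:one}--\eqref{eq:fluct}, using $e^{-u}-1\ge-u+u_-^2/2$ on $\mc A_2$ and
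then Young's inequality. For some $c_0,C_0$ depending only on $\ell$,
\[
p(\E e^{-\Delta I}-1)\ge2c_0(\vartheta Q+\Gamma^2)-C_0\{\vartheta+\Lambda+M+pq(1\wedge\vartheta)\}.
\]
In both cases we take $A\ge2C_0/c_0$. Then $c_0\vartheta^2Q\ge C_0\vartheta$ by
\eqref{eq:sizes}, and so
\begin{equation}\label{eq:master}
p(\E e^{-\Delta I}-1)\ge c_0(\vartheta Q+\Gamma^2)+c_0\Lambda^2M-C_0\{\Lambda+M+pq(1\wedge\vartheta)\}.
\end{equation}
For (b), the right side must be at least $1$. For (a), note that $U(x)+U(y)\le4K$ implies
$M\le8K$ and $Q\le6p$.

In case (A), the right side of \eqref{eq:master} is at least
$c_0K_2/2+c_0K_1^2M-C(K_1+M)$. This exceeds $1$ when $K_1$ and then $K_2$ are large.
Taking $K_3=3K_2$ gives (a).

In case (B), $|\partial_Q\Lambda|=\Lambda/\{8\sqrt Q(\sqrt L+\sqrt Q)\}$. We claim that
\[
\vartheta Q+\Gamma^2\ge M_0\Lambda/2048 .
\]
If $M\ge M_0/2$, the term $\Lambda^2M$ suffices. If $M<M_0/2$ and $Q\ge L$, then
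$\vartheta Q\ge M_0\Lambda/32$. If $M<M_0/2$ and $Q<L$, then $\Lambda\ge L/2$ and
$\vartheta^2Q\ge M_0^2\Lambda^2/(1024L)$. This proves the claim. Next,
\[
C_0\,pq(1\wedge\vartheta)\le C\sqrt{pM}\,(1\wedge\vartheta)\le c_0\Lambda^2M+Cp(1\wedge\vartheta)^2/\Lambda^2 .
\]
For $Q<L$ we have $p/\Lambda^3\le8/K_3^3$. For $Q\ge L$ we have
$\vartheta\le M_0\Lambda/Q$ and $Q^2\Lambda\ge L^3/2$, so
$p\vartheta^2/\Lambda^3\le2M_0^2/K_3^3$. With $K_3=2K_2=2M_0$, it follows that
$p(1\wedge\vartheta)^2/\Lambda^2\le\Lambda$. Also $M\le\Lambda$ for large $p$. The right
side of \eqref{eq:master} is thus at least $(c_0K_2/2048-C)\Lambda$, which exceeds $1$ for
large $K_2$. If also $K_2\ge16K$, then $M\le8K$ implies
$I\le A\log(1+6p^2)-L^{3/4}/4<0$, which is (a). \qed

\end{document}
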